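\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[Fluctuation for Local Correlations of Zeta Zeros]{Fluctuation for Band-Limited Local Correlations of Zeta Zeros under the Riemann Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Assuming the Riemann Hypothesis, we study the Rudnick--Sarnak $l$-level correlation sum over the zeros in a random window $(t,t+H]$, $T\le t\le 2T$, where $H=T^{\theta+o(1)}\le T$ and $H\log T\to\infty$. If the Fourier transform of the test function is smooth and supported in $\sum|\xi_j|<1/m$, the first $2m$ moments of the centered and normalized sum are asymptotically Gaussian. For $\theta=0$ the limiting variance is that of the Circular Unitary Ensemble. For $\theta>0$ it is the CUE variance with all modes $\sum|\xi_j|\le2\theta$ deleted. On mesoscopic scales, for a suitable range of windows, we obtain a central limit theorem.
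\end{abstract}
\maketitle

\section{Introduction and Formulation of the Main Result.}

The Circular Unitary Ensemble (CUE) is the law of the eigenvalues $e^{i\varphi_1},\dots,e^{i\varphi_N}$ of a Haar distributed $N\times N$ unitary matrix $U$. Let $l\ge2$, and let $g$ be a real symmetric function on $\R^l$ that is invariant under a common translation of its arguments. The smoothed local correlation associated with $g$ is
\begin{equation}\label{SN}
S_N=\sum_{1\le j_1,\dots,j_l\le N}g\bigl(0,N(\varphi_{j_2}-\varphi_{j_1})_c,\dots,N(\varphi_{j_l}-\varphi_{j_1})_c\bigr),
\end{equation}
where $(\cdot)_c$ is the representative in $[-\pi,\pi)$.

The model for (\ref{SN}) comes from number theory. We assume the Riemann Hypothesis (RH) throughout, and write the non-trivial zeros of $\zeta$, with multiplicity, as $1/2+i\gamma$. Montgomery \cite{Mon} ($l=2$), Hejhal \cite{Hej} ($l=3$), and Rudnick and Sarnak \cite{RS} (all $l$) evaluated the analogue of (\ref{SN}) over the zeros up to height $T$. Per point, it agrees in the limit with $\E S_N$ when the Fourier transform of $g$ is supported in $\sum|\xi_j|<2$.

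For the CUE the fluctuation around the mean is known as well. The following theorem is due to Aguirre, Soshnikov and Sumpter \cite{ASS} for $l=2$ and to Soshnikov in general.

\begin{thm}[\cite{Sos}]\label{sosh}
If $g(0,\cdot)\in C_c^\infty(\R^{l-1})$, then $N^{-1/2}(S_N-\E S_N)$ converges in distribution to a centered Gaussian random variable with variance $\lim N^{-1}\operatorname{Var}S_N$.
\end{thm}

In this paper we ask whether the zeros of $\zeta$ fluctuate in the same way, and for how long a stretch of zeros they do so. A single matrix models about $\log T$ consecutive zeros at height $T$, and beyond that length the variance of the \emph{number} of zeros leaves the random matrix prediction (Berry \cite{Ber}; see \cite{LMQ}). We show that band-limited local correlations keep the CUE variance much longer, up to $T^{o(1)}$ zeros. After that the variance per zero decreases continuously to zero, according to an explicit law.

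Put $V_r=\{\xi\in\R^r:\sum\xi_j=0\}$, $d\lambda=d\xi_1\cdots d\xi_{r-1}$ and $|\xi|_1=\sum|\xi_j|$. From now on
\begin{equation}\label{g}
g(x)=\int_{V_l}G(\xi)e^{i\xi\cdot x}\,d\lambda,\qquad \Delta=\tfrac12\max\{|\xi|_1:\xi\in\operatorname{supp}G\}<\tfrac12,
\end{equation}
where $0\ne G\in C_c^\infty(V_l)$ is symmetric and $G(-\xi)=\overline{G(\xi)}$. For parameters $N=N(T)$ and $H=H(T)$ consider
\begin{equation}\label{R}
R(t)=\sum_{t<\gamma_1,\dots,\gamma_l\le t+H}g(N\gamma_1,\dots,N\gamma_l),\qquad L=\frac{NH}{2\pi}.
\end{equation}
As in (\ref{SN}), a zero may be repeated; see Remark \ref{distinct} for distinct zeros. The local scale is $N=\log T$, and then $L$ is asymptotically the mean number of zeros in the window. Since the density of zeros grows with the height, we center $R(t)$ by the smooth function
\begin{equation}\label{mu}
\mu(t)=\frac N{2\pi}\int_t^{t+H}P_N\Bigl(\frac{\log(u/2\pi)}N\Bigr)du.
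\end{equation}
The polynomial $P_N$ has degree at most $l$, does not depend on $H$, and is defined in (\ref{PN}). Finally, set
\begin{align}
F_r(\xi)&=\sum_{0\le 2s\le l-r}\frac{l!}{r!\,s!\,(l-r-2s)!}\int_{\R_+^s}G(\xi,u_1,-u_1,\dots,u_s,-u_s,0,\dots,0)\prod_{i=1}^s u_i\,du_i,\label{Fr}\\
\sigma_\theta^2&=\sum_{r=2}^l r!\int_{\xi\in V_r,\ |\xi|_1>2\theta}|F_r(\xi)|^2\,|\xi_1\cdots\xi_r|\,d\lambda.\label{sigma}
\end{align}
Our main result is the following.

\begin{thm}\label{main}
Assume RH, and let $g$ be as in (\ref{g}). Let $N=\log T$, $H\le T$, $L\to\infty$ and $\log L/\log T\to\theta$. Let $m\ge1$ be an integer with $2m\Delta<1$, and let $t$ be uniform on $[T,2T]$. Then the moments of order $1,\dots,2m$ of $L^{-1/2}(R(t)-\mu(t))$ converge, as $T\to\infty$, to those of a centered Gaussian random variable with variance $\sigma_\theta^2$.
\end{thm}

Band-limited test functions are not compactly supported, so Theorem \ref{sosh} does not literally apply to them. The next statement makes the comparison with the CUE and identifies the missing part of the variance. Let $\mathcal P_d\subset L^2(U(N))$ be the span of the constants and of the products $\prod_j\Tr U^{k_j}$ with $\sum k_j=0$ and $\sum|k_j|\le2d$.

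\begin{thm}\label{cue}
For $g$ as in (\ref{g}) and $\theta\ge0$, one has $N^{-1}\operatorname{dist}(S_N,\mathcal P_{\theta N})^2\to\sigma_\theta^2$. In particular, $N^{-1}\operatorname{Var}S_N\to\sigma_0^2$.
\end{thm}

\begin{remark}
The function $\sigma_\theta^2$ is continuous and non-increasing. Since $F_l=G$, it is positive exactly when $\theta<\Delta$. If $G(0)\neq0$, it is strictly smaller than the CUE value for every $\theta>0$. For pair correlation, $g(x_1,x_2)=f(x_2-x_1)$ and $\hat f(u)=(2\pi)^{-1/2}\int f(x)e^{-iux}dx$, the formula reads
\[
\sigma_\theta^2=\frac1\pi\int_{|u|>\theta}u^2|\hat f(u)|^2\,du .
\]
The reason for the cutoff is that the fluctuation is carried by frequencies $\log(a/b)$ of size about $1/H$, and distinct integers $a,b$ much smaller than $H$ cannot be that close. The proof shows that this is the only loss.
\end{remark}

For a fixed $g$, Theorem \ref{main} gives finitely many moments, and we do not prove convergence in distribution. The $2m$-th moment is a correlation of order $2ml$, and $2m\Delta<1$ is the Rudnick--Sarnak range for it. We do obtain two statements about distributions.

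\begin{cor}\label{kolm}
Under the assumptions of Theorem \ref{main}, let $\theta<\Delta$. Then the Kolmogorov distance between $(R(t)-\mu(t))/(\sigma_\theta\sqrt L)$ and the standard Gaussian has upper limit at most $C\sqrt\Delta$, where $C$ is an absolute constant.
\end{cor}

\begin{thm}\label{meso}
Assume RH, let $g$ be as in (\ref{g}), and let $t$ be uniform on $[T,2T]$. Suppose that $N\to\infty$, $\rho:=\log T/N\to\infty$, $L/\rho^4\to\infty$ and $\log L/N\to\theta<\infty$. Then $\rho^{2-l}L^{-1/2}(R(t)-\mu(t))$ converges in distribution, with all moments, to a centered Gaussian random variable with variance
\[
2\binom l2^2\int_{|u|>\theta}u^2|G(u,-u,0,\dots,0)|^2\,du .
\]
\end{thm}

Let us describe the closest earlier work. Hughes and Rudnick \cite{HR} found finitely many Gaussian moments for local \emph{linear} statistics of zeros, and we follow them in comparing with the CUE through moments of traces. Central limit theorems for mesoscopic linear statistics are proved in \cite{BK,Rod}. Fan \cite{Fan} treats mesoscopic multilinear statistics whose window is as wide as the test function; their leading fluctuation is linear. Wang \cite{Wang} gives the leading term of the pair correlation in windows of length $T^\theta$, for Fourier support inside $(-\theta,\theta)$. Fazzari and Gerspach \cite{FG} evaluate the $l$-level correlation twisted by a single frequency $\log(a/b)$, and Lemma \ref{coef} below is a version of their computation. The new task here is to control all these frequencies together, uniformly in the length of the window.

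Section 2 reduces $R(t)$ to a trigonometric polynomial. In Section 3 we compute the mean and the variance and prove Theorem \ref{cue}. The remaining statements are proved in Section 4. We write $A\ll B$ for $A=O(B)$. Implied constants may depend on the test functions and on the order of the moment, but not on $N,H,T$. Also, $\sinc y=y^{-1}\sin y$.

\section{Preliminary Facts.}

Throughout, $1\le N\le\log T$, $Q=e^N$, $\rho=\log T/N$ and $\rho(u)=N^{-1}\log(u/2\pi)$. For a positive rational $x=a/b$ in lowest terms put $\|x\|=ab$. Terms such as prime factor, squarefree and coprime, when applied to $x$, refer to $\|x\|$. For $x\ne1$,
\begin{equation}\label{sep}
|\log x|\ge\frac1{\max(a,b)}\qquad\text{and}\qquad|\log x|\ge\frac1{2\|x\|^{1/2}}.
\end{equation}
Define
\[
\nu(x)=\frac1{\|x\|}\prod_{p\,\mid\,\|x\|}\Bigl(\frac{\log p}N\Bigr)^2
\]
if $\|x\|\le Q$ and $x$ has at most $l$ distinct prime factors, and $\nu(x)=0$ otherwise. Then $\nu(xy)\le\nu(x)\nu(y)$ for coprime $x,y$, and $\sum_x\nu(x)\ll1$ by Mertens' theorem.

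Let $X(p)$ be independent and uniform on the unit circle, and extend $X$ to a homomorphism on $\Q_+$. The variables $X(x)$ are orthonormal.

\begin{lemma}\label{transfer}
Let $d$ be supported on $\|x\|\le J$, with $d(1/x)=\overline{d(x)}$. Put $Z(t)=\sum d(x)x^{-it}$ and $Z=\sum d(x)X(x)$. For $j\le2m$ and any interval $I$ of length $T$,
\[
\frac1T\int_IZ(t)^jdt=\E Z^j+O\bigl(J^mT^{-1}\|Z\|_{2m}^j\bigr).
\]
\end{lemma}

\begin{proof}
Write $Z(t)^j=Z(t)^{j_1}\overline{Z(t)^{j_2}}$ with $j_1,j_2\le m$. Both factors have frequencies $\log x$ with $\|x\|\le J^m$, and these are $(2J^m)^{-1}$-separated by (\ref{sep}). The diagonal terms give $\E Z^j$. The others are bounded by the Montgomery--Vaughan inequality \cite{MV}: for $\delta$-separated reals $\omega_i$, one has $|\sum_{i\ne k}a_i\bar b_k/(\omega_i-\omega_k)|\le\pi\delta^{-1}\|a\|_2\|b\|_2$.
\end{proof}

The next lemma contains standard forms of the Cauchy--Schwarz inequality and of hypercontractivity.

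\begin{lemma}\label{hyper}
(i) Let $D_1,\dots,D_j\ge0$ be functions, each depending on some of finitely many discrete variables. If every variable occurs in at least two of them, then the sum of $\prod D_i$ over all variables is at most $\prod\|D_i\|_2$.

(ii) Suppose that every $x$ in the finite support of $d$ has at most $l$ distinct prime factors, with exponents at most $n$ in absolute value. Then $\|\sum d(x)X(x)\|_{2m}\ll n^{l/2}\|d\|_2$.
\end{lemma}

\begin{proof}
(i) Sum over one variable $z$ at a time, using $\sum_z\prod_{i\in I}D_i\le\prod_{i\in I}(\sum_zD_i^2)^{1/2}$ for $|I|\ge2$.

(ii) Let $D(a)$ be the sum of $|d(x)|$ over the $x$ for which $\|x\|$ has radical $a$. Then $\|D\|_2^2\le(2n)^l\|d\|_2^2$. The $2m$-th absolute moment is at most $\sum D(a_1)\cdots D(a_{2m})$, taken over tuples in which no prime divides exactly one $a_i$. Such a tuple has the form $a_i=\prod_{I\ni i}a_I$, where $I$ runs over the subsets of $\{1,\dots,2m\}$ with $|I|\ge2$. Each $a_i$ has $O(1)$ factorizations of this form, so (i) gives the claim.
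\end{proof}

Let $q$ run over the numbers $p^n$, $n\in\Z\setminus\{0\}$, and put $\Lambda(q)=\log p$. For $\phi$ continuous, piecewise smooth and compactly supported, write $\check\phi(z)=\int\phi(v)e^{ivz}dv$. The explicit formula (see, e.g., \cite{RS,Rod}) states that
\begin{equation}\label{EF}
\sum_\gamma\check\phi(\gamma)=\check\phi(\tfrac i2)+\check\phi(-\tfrac i2)+\frac1{2\pi}\int\check\phi(v)\Omega(v)\,dv-\sum_q\frac{\Lambda(q)}{\|q\|^{1/2}}\phi(\log q),
\end{equation}
where $\Omega(v)=\operatorname{Re}\frac{\Gamma'}\Gamma(\frac14+\frac{iv}2)-\log\pi$. Let $T\le u\le3T$. Stirling's formula gives $\Omega(v)-\log(u/2\pi)\ll(1+|v-u|)^2/T$ for all real $v$. Hence, for smooth $\phi$ supported in $[-1,1]$,
\begin{equation}\label{EFloc}
\sum_\gamma\check\phi(N(\gamma-u))=\rho(u)\phi(0)-\frac1N\sum_q\frac{\Lambda(q)}{\|q\|^{1/2}}\phi\Bigl(\frac{\log q}N\Bigr)q^{-iu}+O\bigl(T^{-1}\|\phi\|_{C^4}\bigr).
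\end{equation}

We extend $G$ from $V_l$ to $\R^l$. Fix $\Delta'>\Delta$ such that $2m\Delta'<1$ for every integer $m$ with $2m\Delta<1$. In particular $\Delta'<1/2$. Fix a smooth, real, even $\psi$ with $\psi(0)=1$, supported in $|s|\le2(\Delta'-\Delta)$. Denoting the average of the coordinates by a bar, put
\[
G(\xi)=\psi(\xi_1+\dots+\xi_l)\,G(\xi_1-\bar\xi,\dots,\xi_l-\bar\xi).
\]
The extension is smooth, symmetric and supported in $|\xi|_1\le2\Delta'$. Formula (\ref{Fr}) then defines $F_r$ on all of $\R^r$. For $0\le k\le l$ define
\begin{align}
c_k(x)&=\binom lk\frac{(-1)^k}{N^k}\sum_{q_1\cdots q_k=x}\ \prod_{i=1}^k\frac{\Lambda(q_i)}{\|q_i\|^{1/2}}\ G\Bigl(\frac{\log q_1}N,\dots,\frac{\log q_k}N,0,\dots,0\Bigr),\label{ck}\\
P_N(y)&=\sum_{k=0}^lc_k(1)y^{l-k}.\label{PN}
\end{align}
Note that $c_k(1/x)=\overline{c_k(x)}$, and that $c_k(x)=0$ for $\|x\|>Q^{2\Delta'}$.

\begin{lemma}\label{reduce}
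Let $H\le T$. Then
\[
R(t)-\mu(t)=\sum_{k=1}^l\frac N{2\pi}\int_t^{t+H}\rho(u)^{l-k}\sum_{x\ne1}c_k(x)x^{-iu}\,du+\mathcal E(t),
\]
where $\|\mathcal E\|_{2m}=O(\rho^l)+o(\sqrt L)$ for every fixed $m$, with $t$ uniform on $[T,2T]$.
\end{lemma}

\begin{proof}
We have $\int_{\R^l}G(\xi)e^{i\xi\cdot x}d\xi=2\pi g(x)w(\bar x)$, where $w=\check\psi/2\pi$ is a Schwartz function with integral $1$. Put
\[
\Phi(u)=2\pi\sum_{\gamma_1,\dots,\gamma_l}g(N\gamma_1,\dots,N\gamma_l)\,w(N(\bar\gamma-u)).
\]
This is the $l$-th tensor power of the distribution in (\ref{EFloc}), applied to $G$. Expand the power. In a term containing the error of (\ref{EFloc}), the variables that carry prime powers satisfy $\prod\|q_i\|\le Q^{2\Delta'}$. Therefore $\prod\|q_i\|^{-1/2}\le Q^{\Delta'}\prod\|q_i\|^{-1}$. Since $\sum_{\|q\|\le Q}\Lambda(q)/\|q\|\ll N$, we obtain
\[
\Phi(u)=\sum_{k=0}^l\rho(u)^{l-k}\sum_xc_k(x)x^{-iu}+O(\rho^lT^{\Delta'-1}).
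\]
Apply $\frac N{2\pi}\int_t^{t+H}du$. The terms $x=1$ give $\mu(t)$. The error is $O(L\rho^lT^{\Delta'-1})=o(\sqrt L)$, because $L\le T\log T$ and $\Delta'<1/2$.

It remains to compare $\frac N{2\pi}\int_t^{t+H}\Phi$ with $R(t)$. For a tuple of zeros, let $A/N$ be its diameter, and let $A'/N$ be the distance from $\bar\gamma$ to $\{t,t+H\}$. The integral $\int_t^{t+H}Nw(N(\bar\gamma-u))du$ differs from the indicator that the tuple lies in the window by $O(1)$ always, and by $O((1+A')^{-2l})$ if $A'>A$. Also $g(N\gamma_1,\dots,N\gamma_l)\ll(1+A)^{-2l}$. The tuple thus contributes $O((1+A+A')^{-2l})$ to the difference, and the whole difference is
\[
\ll B(t)^l+B(t+H)^l,\qquad B(u)=\sum_\gamma(1+N|\gamma-u|)^{-2}.
\]

Let $\kappa=1/(2ml)$. The function $\sinc^2(\kappa z)+\sinc^2(\kappa z-\pi/2)$ is comparable to $(1+|z|)^{-2}$ on $\R$, and it equals $\check\phi(z)$ for a $\phi$ supported in $[-2\kappa,2\kappa]$. By (\ref{EF}),
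\[
B(u)\ll\rho+\Bigl|\sum_{\|q\|\le T^{2\kappa}}d(q)q^{-iu}\Bigr|,\qquad d(1/q)=\overline{d(q)},\quad d(q)\ll\nu(q)^{1/2}.
\]
Apply Lemma \ref{transfer}, and then Lemma \ref{hyper}(ii) to the terms $q=p^{\pm n}$ for each $n$ separately. The $L^{2ml}$ norm of the last sum is $\ll\sum_nn^{l/2}2^{-n/2}\ll1$. This completes the proof.
\end{proof}

We shall also use the upper bound sieve \cite[Theorem 2.2]{HaRi}. If $\omega(p)\le2$ residue classes are removed modulo each prime $p\le y$, then $O(y\prod_{p\le y}(1-\omega(p)/p))$ integers in $[1,y]$ remain. Let $P^-(a)$ be the least prime factor of $a$. For $2\le z_1,z_2\le y$ and $h\ne0$, the sieve gives
\begin{align}
&\#\{2\le a\le y:P^-(a)\ge z_1\}\ll\frac y{\log z_1},\label{s1}\\
&\#\{a:\ 2\le a,a+h\le y,\ P^-(a)\ge z_1,\ P^-(a+h)\ge z_2\}\ll\frac{\mathfrak s(h)\,y}{\log z_1\log z_2}.\label{s2}
\end{align}
Here $\mathfrak s(h)=\prod_{p\mid h}(1-1/p)^{-1}$, and $\sum_{0<|h|\le Y}\mathfrak s(h)\ll Y$ for all $Y>0$.

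\section{Expectation and Variance.}

We begin with the coefficients (\ref{ck}); compare \cite{RS} for $x=1$ and \cite{FG} for general $x$. To a squarefree $x=q_1\cdots q_r$, with $q_i=p_i^{\pm1}$ and distinct $p_i$, we attach the vector $\xi(x)=(N^{-1}\log q_i)_{i\le r}$, defined up to order. Let $F_{r,k}$ be the term of (\ref{Fr}) with $r+2s=k$, or zero if there is no such term.

\begin{lemma}\label{coef}
For all $x$ one has $c_k(x)\ll\nu(x)^{1/2}$. If $x$ is squarefree with $r\le l$ prime factors, then
\[
c_k(x)=(-1)^rr!\,\nu(x)^{1/2}\bigl(F_{r,k}(\xi(x))+O(1/N)\bigr).
\]
\end{lemma}

\begin{proof}
If $\nu(x)=0$, then $c_k(x)=0$. Otherwise, partition the indices in (\ref{ck}) into blocks according to the underlying prime $p\le Q$. A block of size $j$ with total exponent $n$ has weight
\[
\Bigl(\frac{\log p}N\Bigr)^j\sum_{n_1+\dots+n_j=n,\ n_i\ne0}p^{-\sum|n_i|/2}.
\]
Let $n\ne0$. There are $O((|n|+v)^{j-1})$ tuples with $\sum|n_i|=|n|+2v$, and $|n|\log p\le N$. So the weight is $O(p^{-|n|/2}\log p/N)$. If $|n|=1$ and $j\ge2$, then $v\ge1$, and we gain a further factor $\log p/(Np)\ll1/N$.

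For $n=0$ we also sum over $p$. The exponents $(1,-1)$ and $(-1,1)$ give $O(1)$. All other choices have $\sum|n_i|\ge4$ and give $O(N^{-2})$. This proves the upper bound.

It also shows that, for squarefree $x$ and up to the stated error, each $p_i$ occupies a singleton and the other blocks are $s=(k-r)/2$ pairs $p,p^{-1}$. There are $k!/s!$ such arrangements, and $\binom lkk!/s!$ is $r!$ times the coefficient in (\ref{Fr}). The requirement that different blocks carry different primes may be dropped within the same error. Finally, Mertens' theorem gives $N^{-2}\sum_pp^{-1}\log^2p\ \phi(\log p/N)=\int_0^\infty u\phi(u)du+O(1/N)$ for smooth compactly supported $\phi$, and we apply this to each pair.
\end{proof}

In particular, $\mu(t)=(F_0+O(1/N))L$ when $N=\log T$. This is the Rudnick--Sarnak main term.

\begin{definition}\label{adm}
A family of coefficients $c(x)$, depending on $N$, is \emph{admissible with profiles} $F_2,\dots,F_l$ if $c(1/x)=\overline{c(x)}$, $c(x)\ll\nu(x)^{1/2}$, and
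\[
c(x)=(-1)^rr!\,\nu(x)^{1/2}\bigl(F_r(\xi(x))+O(1/N)\bigr)
\]
for squarefree $x$ with $r$ prime factors, $2\le r\le l$. Here $F_r$ may be any symmetric continuous function with compact support in $\{|\xi|_1<1\}$. We define $\sigma_\theta^2$ from the profiles by (\ref{sigma}).
\end{definition}

By Lemma \ref{coef}, each $c_k$ is admissible, and $c_1+\dots+c_l$ has the profiles (\ref{Fr}). For an admissible family and $\mathcal A\subset\Q_+$, put $d(1)=0$ and
\begin{equation}\label{d}
d(x)=\frac{c(x)}{\sqrt L}\cdot\frac N{2\pi}\int_0^Hx^{-iu}du\quad(x\ne1),\qquad Z_{\mathcal A}=\sum_{x\in\mathcal A}d(x)X(x).
\end{equation}
For $x\neq1$ we have $|d(x)|^2=L|c(x)|^2\sinc^2(\frac H2\log x)$. Hence $\sum_{\mathcal A}|d(x)|^2\ll\V(\mathcal A)$, where
\[
\V(\mathcal A)=L\sum_{x\in\mathcal A,\ x\ne1}\nu(x)K(H\log x),\qquad K(y)=\min(1,y^{-2}).
\]
Limits involving these quantities are taken in the regime
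\begin{equation}\label{regime}
N\to\infty,\qquad L\to\infty,\qquad\log L/N\to\theta\in[0,\infty).
\end{equation}
Then also $H=Q^{\theta+o(1)}$. For $0<\eps<1$, let $\G_\eps$ be the set of squarefree $x=a/b$ with
\[
a,b\ge2,\qquad P^-(ab)>Q^\eps,\qquad|H\log x|\le1/\eps,\qquad\max(a,b)>HQ^\eps .
\]

\begin{lemma}\label{sieve}
(i) For all $H>0$, one has $\V(\Q_+)\ll1$. The integers and their reciprocals contribute $O(\log(2+L)/(1+L))$ to it.

(ii) For all $H>0$ and all $\mathcal A$, one has $\|Z_{\mathcal A}\|_{2m}\ll\V(\mathcal A)^{1/3}$.

(iii) In the regime (\ref{regime}), $\limsup\V(\Q_+\setminus\G_\eps)\ll\eps$, with a constant independent of $\eps$.
\end{lemma}

\begin{proof}
We repeatedly use
\begin{equation}\label{K}
K(H\log x)\le4\sum_{j\ge0}4^{-j}\,\mathbf 1\{|\log x|\le2^j/H\}.
\end{equation}

\emph{Repeated prime factors.} Let $a$ be a positive integer and $\eta>0$. By comparison with an integral, the sum of $1/b$ over $b\ne a$ with $|\log(a/b)|\le\eta$ is at most $3\eta$. Thus
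\begin{equation}\label{triv}
\sum_{b\ne a}b^{-1}K(H\log(a/b))\ll1/H .
\end{equation}
Since $\nu(a/b)\le\nu(a)/b$, it follows by symmetry that for $n\ge2$
\begin{equation}\label{powers}
\V\bigl(\{x:\ p^n\text{ divides }\|x\|\text{ for some }p\}\bigr)\ll N\sum_p\frac{\log^2p}{N^2p^n}\ll\frac{2^{-n}}N .
\end{equation}

\emph{Integers and reciprocals.} An integer $2\le a\le e^\eta$ has a prime factor at most $e^\eta$. Therefore $\sum_{2\le a\le e^\eta}\nu(a)\ll\min(1,\eta^2/N^2)$. With (\ref{K}), this gives the second claim of (i).

\emph{The case $a,b\ge2$.} We claim that for $2\le y\le Q$, $\eta>0$ and $0<\eps\le1$,
\begin{equation}\label{block}
\sum\bigl\{\nu(a/b):\ y/2<\max(a,b)\le y,\ |\log(a/b)|\le\eta,\ P^-(ab)\le Q^\eps\bigr\}\ll\frac{\eps\eta}{N^2}.
\end{equation}
For $\eps=1$ the last restriction is vacuous. By symmetry, assume $P^-(a)\le Q^\eps$. Put $\beta(a)=(\log P^-(a)/N)^2$, so that $\nu(a/b)\le\beta(a)\beta(b)/(ab)$. Sort $P^-(a)$ and $P^-(b)$ into ranges $[z,z^2)$ with $z=2^{2^i}$.

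If $\eta\le1/2$, then $ab\gg y^2$, and $h=b-a$ satisfies $0<|h|\le\eta y$. For fixed $h$, (\ref{s2}) gives
\[
\sum_a\beta(a)\beta(a+h)\ll\mathfrak s(h)\,y\sum_{z_1\le Q^\eps,\ z_2\le Q}\frac{\log z_1\log z_2}{N^4}\ll\frac{\eps\,\mathfrak s(h)\,y}{N^2}.
\]
Summation over $h$ proves (\ref{block}). If $\eta>1/2$, then $(a,b)$ lies in one of $O(\eta)$ products of dyadic intervals. On each of them, (\ref{s1}) gives $\sum\beta(a)/a\ll\eps/N$ and $\sum\beta(b)/b\ll1/N$ in the same way. This proves (\ref{block}) in general.

By (\ref{K}) and (\ref{block}) with $\eps=1$, each dyadic range of $\max(a,b)$ contributes $O(1/N)$ to $\V$. There are $O(N)$ ranges, so (i) follows.

For (ii), split $\mathcal A$ according to the largest exponent $n$ in $\|x\|$. By Lemma \ref{hyper}(ii), part (i) and (\ref{powers}),
\[
\|Z_{\mathcal A}\|_{2m}\ll\sum_{n\ge1}n^{l/2}\min(\V(\mathcal A),2^{-n})^{1/2}\ll\V(\mathcal A)^{1/3}.
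\]

For (iii), the non-squarefree $x$, the integers and the reciprocals contribute $o(1)$. Among the rest, those with $P^-(ab)\le Q^\eps$ contribute $O(\eps)$ by (\ref{block}). Those with $|H\log x|>1/\eps$ occur only in the terms of (\ref{K}) with $2^j>1/\eps$, and also contribute $O(\eps)$. By (\ref{sep}), all other $x\notin\G_\eps$ satisfy $\eps H\le\max(a,b)\le HQ^\eps$. This leaves $O(\eps N+\log(2/\eps))$ dyadic ranges, each contributing $O(1/N)$.
\end{proof}

Next we count almost equal products of primes above the threshold $H$. Here RH is used for the second time. Let
\[
\mathcal U_r=\{\xi\in\R^r:\ \xi_1\cdots\xi_r\ne0,\ 2\theta<|\xi|_1<1\}.
\]

\begin{lemma}\label{count}
Let $r\ge2$ and $\Psi\in C_c(\mathcal U_r)$. In the regime (\ref{regime}),
\[
L\sum_{q_1,\dots,q_r}\Psi\Bigl(\frac{\log q_1}N,\dots,\frac{\log q_r}N\Bigr)\sinc^2\Bigl(\frac H2\log(q_1\cdots q_r)\Bigr)\prod_{i=1}^r\frac{\log^2p_i}{N^2p_i}\ \longrightarrow\ \int_{V_r}\Psi\,|\xi_1\cdots\xi_r|\,d\lambda,
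\]
where $q_i=p_i^{\pm1}$ and the primes $p_i$ are distinct.
\end{lemma}

\begin{proof}
We may assume $\theta<1/2$, so that $H\le Q$ eventually. First we show that allowing repeated primes changes the left side by $o(1)$. For some $\alpha>0$ we have $|\xi_i|\ge\alpha$ and $|\xi|_1\ge2\theta+2\alpha$ on the support of $\Psi$. Let $a$ and $b$ be the products of the $p_i$ with exponent $1$ and $-1$ respectively. Each pair $(a,b)$ arises $O(1)$ times, with weight at most $1/(ab)$. The terms with $a=b$ contribute
\[
\ll L\sum_{a\ge Q^{\theta+\alpha}}a^{-2}=o(1).
\]
If $a\ne b$ and a prime $p$ is repeated, then $p^2\mid a$, or $p^2\mid b$, or $p$ divides both. In each case (\ref{triv}) bounds the contribution by $O(N^2\sum_{p\ge Q^\alpha}p^{-2})=o(1)$.

So we consider the unrestricted sum, which is a positive linear functional of $\Psi$. By a partition of unity and uniform approximation, it suffices to treat $\Psi=\prod\phi_i(\xi_i)$, where $\phi_i$ is smooth and supported in a closed interval $I_i$, and $\prod I_i\subset\mathcal U_r$. Put $\alpha_i=\operatorname{dist}(0,I_i)>0$. Then $\sum\alpha_i>2\theta$. By Fej\'er's formula for $\sinc^2$, the left side equals
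\begin{equation}\label{fejer}
\frac N{2\pi}\int_{-H}^H\Bigl(1-\frac{|\tau|}H\Bigr)\prod_{i=1}^r\Sigma_i(\tau)\,d\tau,\qquad\Sigma_i(\tau)=\sum_{q=p^{\pm1}}\frac{\log^2p}{N^2p}\,\phi_i\Bigl(\frac{\log q}N\Bigr)q^{i\tau}.
\end{equation}
We claim that for $|\tau|\le H$,
\begin{equation}\label{Sig}
\Sigma_i(\tau)=A_i(N\tau)+O(NQ^{-\alpha_i/2}),\qquad A_i(v)=\int|\xi|\phi_i(\xi)e^{iv\xi}d\xi .
\end{equation}
By symmetry, let $I_i\subset(0,1)$. Apply (\ref{EF}) to $\phi(v)=N^{-2}ve^{-v/2+i\tau v}\phi_i(v/N)$. The sum over $q$ is $\Sigma_i(\tau)+O(Q^{-\alpha_i/2})$, where the error comes from higher prime powers. Moreover $\check\phi(-i/2)=A_i(N\tau)$ and $\check\phi(i/2)\ll Q^{-\alpha_i}$. For real $z$, integration by parts gives $\check\phi(z)\ll Q^{-\alpha_i/2}(1+|z+\tau|)^{-2}$. Since all $\gamma$ are real, the zeros and the integral against $\Omega$ contribute $O(Q^{-\alpha_i/2}\log(2+|\tau|))$. This proves (\ref{Sig}).

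Insert (\ref{Sig}) in (\ref{fejer}). The product of all $r$ errors contributes $O(LN^rQ^{-\sum\alpha_i/2})=o(1)$. The mixed terms are $o(1)$ because the $A_i$ are bounded and integrable. Since $NH\to\infty$, the main term tends to $\frac1{2\pi}\int\prod A_i(v)\,dv$. By Fourier inversion, this is the stated limit.
\end{proof}

\begin{lemma}\label{var}
Let $c$ be admissible and $v_\eps=\sum_{x\in\G_\eps}|d(x)|^2$. Then $\limsup|v_\eps-\sigma_\theta^2|$, taken in the regime (\ref{regime}), tends to zero as $\eps\to0$.
\end{lemma}

\begin{proof}
Choose a symmetric continuous $0\le\chi_r\le1$ that equals $1$ on
\[
\{\xi\in\R^r:\ \min|\xi_i|\ge\eps,\ |\xi|_1\ge2\theta+\eps\}
\]
and vanishes outside the corresponding set for $\eps/2$. For $x=a/b\in\G_\eps$,
\[
|\xi(x)|_1=N^{-1}\bigl(2\log\max(a,b)-|\log x|\bigr)\ge2\theta+2\eps-o(1),
\]
so eventually $\chi_r(\xi(x))=1$. By Definition \ref{adm} and Lemma \ref{sieve}(i),(iii),
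\[
v_\eps=\sum_{r=2}^l(r!)^2L\sum_x\nu(x)\,(\chi_r|F_r|^2)(\xi(x))\sinc^2\bigl(\tfrac H2\log x\bigr)+O(\eps)+o(1).
\]
Here the inner sum is over all squarefree $x$ with $r$ prime factors. Each such $x$ corresponds to $r!$ ordered tuples. By Lemma \ref{count}, the main term tends to $\sum_rr!\int_{V_r}\chi_r|F_r|^2|\xi_1\cdots\xi_r|\,d\lambda$. As $\eps\to0$, this tends to $\sigma_\theta^2$ by dominated convergence.
\end{proof}

We close the section with the corresponding computation for the CUE.

\begin{proof}[Proof of Theorem \ref{cue}]
Poisson summation and the rapid decay of $g(0,\cdot)$ give, uniformly in $U$,
\[
S_N=N^{1-l}\sum_{k\in\Z^l\cap V_l}G(k/N)\prod_{j=1}^l\Tr U^{k_j}+O(N^{-1}).
\]
The sum lies in $\mathcal P_{\Delta N}$, which settles the case $\theta\ge\Delta$. Let $\theta<\Delta$.

Let $\omega_k$, $k\ge1$, be independent rotation invariant complex Gaussians with $\E|\omega_k|^2=k$, and put $\omega_{-k}=\overline{\omega_k}$, $\omega_0=N$. By the Diaconis--Shahshahani theorem, in the form \cite[Theorem 2.1]{DE}, $\E\prod\Tr U^{k_j}=\E\prod\omega_{k_j}$ whenever $\sum k_j=0$ and $\sum|k_j|\le2N$. Since $\Delta<1/2$, all inner products in $\mathcal P_{\Delta N}$ may be computed with $\omega_k$ in place of $\Tr U^k$.

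Expand in Wick products. There are $l!/(r!\,s!\,2^s(l-r-2s)!)$ ways to select $r$ free indices and $s$ contracted pairs, the remaining indices having $k_j=0$. The sum therefore becomes
\[
\sum_{r=0}^lN^{1-r}\sum_{k\in(\Z\setminus\{0\})^r\cap V_r}F_r^{(N)}(k/N)\,:\!\omega_{k_1}\cdots\omega_{k_r}\!:,
\]
where $F_r^{(N)}$ is the Riemann sum of mesh $1/N$ for (\ref{Fr}). Wick products with different multisets of indices are orthogonal. Those with $\sum k_j=0$ and $|k|_1\le2\theta N$ span $\mathcal P_{\theta N}$. Hence the squared distance from the sum to $\mathcal P_{\theta N}$ is
\[
\sum_{r=2}^lr!\,N^{2-2r}\sum_{k\in\Z^r\cap V_r,\ |k|_1>2\theta N}|F_r^{(N)}(k/N)|^2|k_1\cdots k_r|=N(\sigma_\theta^2+o(1)).\qedhere
\]
\end{proof}

\section{Proof of the Main Result}

We use the method of moments. As in the fourth moment theorems of de Jong \cite{dJ} and Nualart and Peccati \cite{NP}, the point is to show that the coefficients, viewed as a matrix, have small operator norm. Fix $\eps$. Put $M(z,y)=|d(zy)|$ if $z,y\in\Q_+\setminus\{1\}$ are coprime and $zy\in\G_\eps$, and $M(z,y)=0$ otherwise.

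\begin{lemma}\label{op}
For an admissible family and fixed $\eps$, one has $\|M\|_{op}\to0$ in the regime (\ref{regime}).
\end{lemma}

\begin{proof}
In this proof constants may depend on $\eps$. Put $\eta=1/(\eps H)$. Let $\mathcal Z$ be the set of squarefree $z\ne1$ all of whose prime factors exceed $Q^\eps$, and let $\mathcal Z'=\{z\in\mathcal Z:\|z\|\ge1/(2\eta)\}$. Then
\[
M(z,y)\ll\sqrt{L\nu(z)\nu(y)}\ \mathbf 1\{|\log zy|\le\eta\}.
\]
By (\ref{sep}), $M$ is supported on $(\mathcal Z'\times\mathcal Z)\cup(\mathcal Z\times\mathcal Z')$. For a set $\mathcal A$, let $\mathfrak m(\mathcal A)$ be the supremum of $\sum_{z\in\mathcal A,\,\log z\in I}\nu(z)$ over intervals $I$ of length $2\eta$. Schur's test with the weight $\sqrt\nu$ gives
\begin{equation}\label{schur}
\|M\|_{op}^2\ll L\,\mathfrak m(\mathcal Z')\,\mathfrak m(\mathcal Z).
\end{equation}

By the Brun--Titchmarsh inequality, an interval of length $Y\ge2$ contains $O(Y/\log Y)$ primes. So the sum of $1/p$ over $p>Q^\eps$, with $\log p$ in an interval of length $Q^{-\eps/2}$, is $O(Q^{-\eps/2}/N)$. Write $z\in\mathcal Z$ as $p^{\pm1}z'$, use $\nu(z)\le\nu(z')/p$, and sum over $p$ first. This gives
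\[
\mathfrak m(\mathcal Z')\le\mathfrak m(\mathcal Z)\ll(\eta+Q^{-\eps/2})/N\ll L^{-1}+Q^{-\eps/2}.
\]

There is a second bound for $\mathcal Z'$. By (\ref{sep}), the logarithms of the rationals with $J\le\|z\|<2J$ are $1/(4J)$-separated. If $J\ge1/(2\eta)$, then $O(\eta J)$ of them lie in $I$, and each has $\nu(z)\le1/J$. Summing over $O(N)$ dyadic values of $J$, we get $\mathfrak m(\mathcal Z')\ll N\eta\ll N^2/L$.

If $L\le Q^{\eps/2}$, the first bound shows that (\ref{schur}) is $O(1/L)$. Otherwise the two bounds together show that it is $O(N^2Q^{-\eps/2})$.
\end{proof}

\begin{lemma}\label{model}
For an admissible family, in the regime (\ref{regime}), all moments of $Z_{\Q_+}$ converge to those of a centered Gaussian random variable with variance $\sigma_\theta^2$.
\end{lemma}

\begin{proof}
For fixed $\eps$ and $j$,
\[
\E Z_{\G_\eps}^j=\sum_{x_1\cdots x_j=1,\ x_i\in\G_\eps}d(x_1)\cdots d(x_j).
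\]
Call a tuple \emph{paired} if its indices can be split into pairs $\{i,k\}$ with $x_ix_k=1$. This requires $j$ to be even. Each of the $(j-1)!!$ splittings contributes $v_\eps^{j/2}$. A tuple that admits two splittings contains two pairs with the same set $\{x,1/x\}$. The overcount is therefore $O(\max_{\G_\eps}|d|^2)$. This is $o(1)$, since $|d(a/b)|=M(a,1/b)\le\|M\|_{op}$.

Now take a tuple that is not paired. Every prime occurs in the $x_i$ equally often with exponent $1$ and with exponent $-1$. Matching these occurrences, we can write
\[
x_i=\prod_{k\ne i}x_{ik},\qquad x_{ki}=1/x_{ik},
\]
with pairwise coprime factors for each $i$. If every $i$ had exactly one non-trivial factor, the tuple would be paired. So, at the cost of a factor depending on $j$, we may assume that $x_{12}\ne1$ and $x_1/x_{12}\ne1$.

Regard the $x_{ik}$, $i<k$, as independent variables. Let $D_i=|d(\prod_kx_{ik})|$ when the factors are pairwise coprime with product in $\G_\eps$, and $D_i=0$ otherwise. In $D_1$ impose also the two conditions just assumed. Each $x_i$ has $O(1)$ such factorizations, so $\|D_i\|_2\ll1$. As a matrix with row index $x_{12}$, the function $D_1$ is $M$ with each column repeated $O(1)$ times. Hence
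\[
D_{12}:=\sum_{x_{12}}D_1D_2\qquad\text{satisfies}\qquad\|D_{12}\|_2\ll\|M\|_{op}\|D_2\|_2 .
\]
Every remaining variable occurs in two of $D_{12},D_3,\dots,D_j$. By Lemmas \ref{hyper}(i) and \ref{op}, the tuples that are not paired contribute $o(1)$.

Thus $\E Z_{\G_\eps}^j$ equals $(j-1)!!\,v_\eps^{j/2}+o(1)$ for even $j$, and $o(1)$ for odd $j$. By Lemma \ref{sieve}, $\|Z_{\Q_+}\|_{2j}\ll1$ and $\limsup\|Z_{\Q_+}-Z_{\G_\eps}\|_{2j}\ll\eps^{1/3}$. Let $\eps\to0$, and apply H\"older's inequality and Lemma \ref{var}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{meso}]
In both theorems (\ref{regime}) holds, and $H\le T$ for large $T$. Let $m$ be as in Theorem \ref{main}, or arbitrary in the case of Theorem \ref{meso}. Then $J=Q^{2\Delta'}$ satisfies $J^m=o(T)$. Put
\[
Y_k(t,h)=\frac N{2\pi}\int_t^{t+h}\sum_{x\ne1}c_k(x)x^{-iu}du .
\]
Lemma \ref{transfer} and Lemma \ref{sieve}(i),(ii), with $h$ in place of $H$, give $\|Y_k(\cdot,h)\|_{2m}\ll\sqrt L$ for $0<h\le H$. On $[T,3T]$ the function $\rho(u)^{l-k}$ equals $\rho^{l-k}(1+O(1/\log T))$, and its derivative is $O(\rho^{l-k}/(T\log T))$. Integrate by parts in Lemma \ref{reduce} and use Minkowski's inequality. We obtain
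\begin{equation}\label{final}
\Bigl\|R-\mu-\sum_{k=1}^l\rho^{l-k}Y_k(\cdot,H)\Bigr\|_{2m}\ll\rho^l+\frac{\rho^{l-1}\sqrt L}{\log T}+o(\sqrt L)=o(\rho^{l-2}\sqrt L).
\end{equation}
The last step uses $\rho^2=o(\sqrt L)$ and $\rho/\log T=1/N$.

In Theorem \ref{main} we have $\rho=1$. Moreover $L^{-1/2}\sum_kY_k(t,H)=\sum_xd(x)x^{-it}$, where $d$ is given by (\ref{d}) with $c=c_1+\dots+c_l$. The theorem follows from (\ref{final}) and Lemmas \ref{transfer} and \ref{model}.

In Theorem \ref{meso}, divide (\ref{final}) by $\rho^{l-2}\sqrt L$. The terms with $k\ge3$ have norm $O(1/\rho)$. The coefficients $c_1$ are supported on integers and their reciprocals. By Lemma \ref{sieve}(i),(ii), the term $k=1$ therefore has norm $O(\rho(\log L/L)^{1/3})=o(1)$. Only $L^{-1/2}Y_2(t,H)$ remains. The family $c_2$ has the profile $F_{2,2}(\xi)=\binom l2G(\xi,0,\dots,0)$, and its other profiles vanish. Lemmas \ref{transfer} and \ref{model} give convergence of all moments, and hence convergence in distribution.
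\end{proof}

\begin{proof}[Proof of Corollary \ref{kolm}]
Take the largest $m$ with $2m\Delta<1$, so that $m\ge1/(4\Delta)$. By Theorem \ref{main} and Taylor's formula, the characteristic function of the normalized statistic differs from $e^{-s^2/2}$ by at most
\[
2(s^2/2)^m/m!+o(1)|s|,
\]
uniformly for $|s|\le\sqrt m/2$. Esseen's smoothing inequality on this interval bounds the upper limit of the Kolmogorov distance by an absolute constant times $(e/8)^m+m^{-1/2}$.
\end{proof}

\begin{remark}\label{distinct}
Rudnick and Sarnak sum over distinct zeros. By inclusion and exclusion, their sum is a linear combination of sums (\ref{R}) for the symmetrized restrictions of $g$ to the diagonals. These restrictions have the form (\ref{g}) in fewer variables, with no larger $\Delta$; in one variable the restriction is a constant. The reduction (\ref{final}) applies to each of them, and admissibility is preserved by real linear combinations. Therefore Theorem \ref{main} also holds for distinct zeros, with $P_N$ and $F_r$ replaced by the same linear combinations.
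\end{remark}

\end{document}
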